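# How Compressible Is a Random Linear Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear program (LP) that is solved for many cost vectors can be restricted to the affine hull of its optimizers. Recent learning guarantees depend on the dimension $d^\star$ of this hull, which is NP-hard to compute. We determine it, up to constant factors, for an LP with $d$ variables and proportionally many Gaussian constraints. If the cost ranges over an $r$-dimensional ball of small relative radius $\sigma$, then, above polylogarithmic thresholds,
$$d^\star\asymp\min\{d,\ d\sigma^{2/3}r^{1/2},\ d^{9/8}\sigma^{3/4}r^{3/8}\}.$$
For isotropic Gaussian cost noise of relative size $\sigma$, the smallest affine reformulation with failure probability $\rho$ has dimension of order $\min\{d,\ d\sigma^{2/3}\sqrt{\log(1/\rho)}\}$, for $\rho$ ranging from $1/d$ down to exponentially small in $d\sigma^{2/3}$. In both settings, one LP solve and a threshold on its dual prices attain the optimal order. In contrast, a convex confidence set chosen independently of the constraints has dimension at least of order $\min\{d,d^{3/2}\sigma^{3/4}\}$, which can be polynomially larger.

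## 1 Introduction

Consider the problems $\min_{x\in\mathcal X}c^\top x$, where the polytope $\mathcal X\subset\mathbb R^d$ is fixed and $c$ varies in a prior set $\mathcal C$. Ye and Bennouna [1] show that the smallest affine restriction retaining all optimizers is their affine hull. Its dimension $d^\star(\mathcal C)$ is the *decision-relevant dimension*. From $n$ sampled costs, they learn a restriction that fails with probability $\widetilde O(d^\star/n)$. When $\mathcal C$ is unknown, they replace it by a convex set calibrated to cover probability $1-\rho$.

The usefulness of this framework depends on how small $d^\star$ is. The experiments in [1] find small reformulations for LPs with Gaussian constraint matrices, under cost perturbations driven by a few factors. The theory does not predict these dimensions, or how they change with the perturbation. We therefore ask:

> How many variables does a typical LP need, as a function of the size of the cost perturbation, the number of factors driving it, and the permitted probability of failure?

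We answer this question for the classical Gaussian model of linear programming.

### 1.1 Our contributions

1. **The decision-relevant dimension of a random LP.** We find the order of $d^\star$ for priors with $r$ factors (Theorem 3). For a full-dimensional ball it is $\min\{d,(\sigma d^2)^{3/4}\}$. Not a single variable can be removed once $\sigma\ge C(\log d/d)^{2/3}$.

2. **The optimal tradeoff between dimension and failure probability.** For Gaussian costs we prove matching upper and lower bounds (Theorem 6). The lower bound covers every affine subspace, including those chosen with full knowledge of the constraints and the cost distribution.

3. **Optimal-order compression from one solve.** Both upper bounds are attained by keeping tight every constraint whose nominal dual price exceeds a threshold.

4. **A polynomial cost of convex calibration.** At $\sigma=d^{-2/3}$ and $\rho=1/d$, a convex confidence set built from cost data alone has $d^\star\asymp d$. Yet $O(d^{5/9}\sqrt{\log d})$ variables suffice (Corollary 7).

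### 1.2 Related work

**Decision-relevant dimension.** Bennouna et al. [2] identify $d^\star$ as the number of linear measurements needed to determine the optimal decision, for open convex priors. Ye, Amin and Ozdaglar [3] prove that computing it is NP-hard. The learning bounds in [1, 3] take it as a parameter. Vu et al. [4] study the dimension needed when the restricting subspace is itself random. To our knowledge, the order of $d^\star$ for a Gaussian LP was not known.

**Random linear programs.** Our feasible region belongs to Borgwardt's model [5]. Its optimal value and global mean width are studied in [6, 7, 8]. We need the width of very small near-optimal sets, and of the nonconvex set of reachable optimizers. The global estimates do not provide these.

**Probabilistic sensitivity analysis.** For random costs, Friedlander et al. [9] and Friedlander [10] estimate the perturbations under which the optimizer stays fixed. That is the regime $d^\star=0$, whereas our results concern perturbations that cause many pivots. Appendix A credits the techniques we use.

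## 2 Preliminaries

Fix $2<\alpha_0\le\alpha_1$, and let $\alpha_0d\le m\le\alpha_1d$. Let $A$ have independent rows $a_1,\dots,a_m\sim N(0,I_d)$, and set
$$\mathcal X=\{x:\ s_i(x):=1+a_i^\top x\ge0\text{ for all }i\}.$$
This region has the same law as $\{x:Ax\le\mathbf 1\}$. Outside an exponentially unlikely event it is a simple polytope (Lemma 8). Write $\mathcal X^\star(c)$ for the minimizers of $c^\top x$ and $\mathcal X^\star(\mathcal C)$ for their union over $c\in\mathcal C$. Then $d^\star(\mathcal C)=\dim\operatorname{aff}\mathcal X^\star(\mathcal C)$.

Fix a unit nominal cost $c_0$. When $\mathcal X$ is bounded, $c_0$ almost surely has a unique optimizer $x_0$, with a set $B$ of $d$ tight constraints and positive *prices* $y_i$ satisfying $c_0=\sum_{i\in B}y_ia_i$. Put $N=[m]\setminus B$ and $s_j=s_j(x_0)$.

A constraint $i\in B$ is *released* by $\mathcal C$ if it is slack somewhere on $\mathcal X^\star(\mathcal C)$. Let $R(\mathcal C)$ be the set of released constraints. The *price rule* at level $t$ is
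$$I_t=\{i\in B:y_i\le t/d^2\},\qquad V_t=\{x:s_i(x)=0\text{ for all }i\in B\setminus I_t\}.$$
The affine space $V_t$ has dimension $|I_t|$. Its directions are spanned by the columns of $A_B^{-1}$ indexed by $I_t$.

**Conventions.** We write $|\cdot|$ for the Euclidean norm, $P_H$ for orthogonal projection onto $H$, and $g$ for an independent standard Gaussian vector. The radius and Gaussian width of a set are
$$\operatorname{rad}T=\sup_{z\in T}|z|,\qquad w(T)=\mathbb E_g\sup_{z\in T}g^\top z.$$
Positive constants $\kappa,C$, and those implicit in $\asymp$, depend only on $\alpha_0,\alpha_1$. Throughout, $d$ is large and $0<\sigma\le\sigma_0$ for a small constant $\sigma_0$.

"With high probability" means with probability $1-o(1)$ as $d\to\infty$. A *scale* is a number $1\le k\le\kappa_0d$, where $\kappa_0$ is a small constant. We ignore rounding of scales. An event holds *$k$-surely* if its probability is at least $1-d^Ce^{-\kappa k}$.

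## 3 Compression of Random LPs via Dual Prices

Proofs are deferred to Appendix B.

### 3.1 Faces and near-optimal sets

An elementary observation reduces the dimension of a convex prior to a count.

**Proposition 1 (Convex priors select faces).** *If $\mathcal X$ is a simple polytope and $\mathcal C\ni c_0$ is convex, then*
$$\operatorname{aff}\mathcal X^\star(\mathcal C)=\{x:s_i(x)=0\text{ for all }i\in B\setminus R(\mathcal C)\}.$$
*In particular, $d^\star(\mathcal C)=|R(\mathcal C)|$.*

To estimate this count, we describe $\mathcal X$ near $x_0$. Define the norm $\|z\|_y=\sum_{i\in B}y_i|a_i^\top z|$. We have $|c_0^\top z|\le\|z\|_y$ for all $z$, and $c_0^\top u=\|u\|_y$ for $u\in\mathcal X-x_0$. Set
$$T_k=\{z:|z|\le1,\ \|z\|_y\le(k/d)^2\},\qquad L_k=\{u\in\mathcal X-x_0:\ c_0^\top u\le(k/d)^3\}.$$

**Proposition 2 (Geometry near the optimum).** *For each scale $k$, the following hold $k$-surely.*

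- *(a) $w(T_k)\le C\sqrt k$.*
- *(b) $\operatorname{rad}L_k\le Ck/d$.*
- *(c) $w(L_k)\asymp k^{3/2}/d$.*
- *(d) At every point of $x_0+L_k$, at most $Ck$ constraints of $N$ are tight.*

### 3.2 Exact compression over a prior set

Fix a subspace $E\subseteq c_0^\perp$ of dimension $r$, and let
$$\mathcal C_{E,\sigma}=\{c_0+e:e\in E,\ |e|\le\sigma\}.$$

**Theorem 3 (Decision-relevant dimension).** *Let*
$$D=\min\{d\sigma^{2/3}r^{1/2},\ d^{9/8}\sigma^{3/4}r^{3/8}\},$$
*and assume $r\ge\log^2d$ and $D\ge\log^3d$. With high probability,*
$$I_{\kappa D}\subseteq R(\mathcal C_{E,\sigma})\subseteq I_{CD},\qquad d^\star(\mathcal C_{E,\sigma})\asymp\dim V_{CD}\asymp\min\{d,D\}.$$
*In particular, $V_{CD}$ contains every optimizer for every cost in the prior. If $D\ge Cd\sqrt{\log d}$, then $d^\star(\mathcal C_{E,\sigma})=d$ with high probability.*

The proof deletes one constraint at a time. The deleted row is independent of the remaining LP, so its variation over that LP's optimizers is governed by their Gaussian width. We show that this width has order $D/d$. We also show that a deleted constraint of price $y_i$ is violated by about $dy_i$. Comparing these quantities gives the threshold $D/d^2$.

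**Example 4 (A full-dimensional ball).** The ball of radius $\sigma$ around $c_0$ generates the same cone as $\mathcal C_{c_0^\perp,\sigma'}$, where $\sigma'=\sigma/\sqrt{1-\sigma^2}$. For $\sigma\ge Cd^{-2}\log^4d$, its dimension is therefore
$$d^\star\asymp\min\{d,(\sigma d^2)^{3/4}\}.$$
It equals $d$ when $\sigma\ge C(\log d/d)^{2/3}$.

### 3.3 Compression at a prescribed probability

Now let costs have distribution $P_c=N(c_0,\sigma^2I_d/d)$, so that $|c-c_0|$ is close to $\sigma$.

**Definition 5 (Optimal dimension).** An affine space $V$ has *success probability* $P_c[\mathcal X^\star(c)\subseteq V]$. Given $A$, let $d_{\rm opt}(\rho)$ be the least dimension of an affine space with success probability at least $1-\rho$.

**Theorem 6 (Optimal tradeoff).** *Let $K=d\sigma^{2/3}\ge\log^2d$. There is a constant $\kappa_1>0$ for which the following hold.*

*(i) With high probability, every affine space of dimension at most $\kappa K$ has success probability at most $e^{-\kappa K}$.*

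*(ii) Let $e^{-\kappa_1K}\le\rho\le1/d$ and $D_\rho=K\sqrt{\log(1/\rho)}$. With high probability,*
$$d_{\rm opt}(\rho)\asymp\dim V_{CD_\rho}\asymp\min\{d,D_\rho\},$$
*and $V_{CD_\rho}$ has success probability at least $1-\rho$.*

For $1/d<\rho\le1/2$, monotonicity gives $\kappa K\le d_{\rm opt}(\rho)\le CK\sqrt{\log d}$.

We compare this optimum with the calibrated priors of [1, §3.3], which are built from pilot costs alone.

**Corollary 7 (Cost of convex calibration).** *Let $d\sigma^{2/3}\ge\log^2d$ and $\rho<1/4$. Let $\widehat{\mathcal C}$ be a convex set, independent of $A$, with $P_c(\widehat{\mathcal C})\ge1-\rho$. With probability at least $1-4\rho-o(1)$,*
$$d^\star(\widehat{\mathcal C})\ge\kappa\min\{d,d^{3/2}\sigma^{3/4}\}.$$

For $\rho=1/d$, the ball of radius $2\sigma$ attains this order. The two dimensions compare as follows.

| $\sigma$ | Best convex prior independent of $A$ | Best affine space |
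|---|---|---|
| $d^{-4/3}$ | $d^{1/2}$ | $d^{1/9}\sqrt{\log d}$ |
| $d^{-1}$ | $d^{3/4}$ | $d^{1/3}\sqrt{\log d}$ |
| $d^{-2/3}$ | $d$ | $d^{5/9}\sqrt{\log d}$ |

This loss affects guarantees stated through $d^\star(\widehat{\mathcal C})$. The learner of [1] itself avoids it. With anchor $x_0$ and $n\le e^{\kappa_1K}/d$ samples, it outputs the affine hull of $x_0$ and the sampled optimizers. Theorem 6 with $\rho=1/(dn)$ bounds the dimension of this hull by $CK\sqrt{\log(dn)}$ with high probability.

## 4 Conclusion

We determined the order of the smallest exact reformulation of a Gaussian LP, both over a prior set and at a prescribed probability. Dual prices give a reformulation of optimal order in both cases. Our constants are not explicit, and a factor $\sqrt{\log d}$ remains for constant $\rho$. The proofs use rotation invariance, so sparse constraint matrices and integer programs would need other arguments.

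## A Additional Related Work

**Sources of the techniques.** Lemma 9 is a change of variables of the Blaschke–Petkantschin type used in [5]. Combining Šidák's inequality with concentration of distance, as in Proposition 2(a), comes from discrepancy theory; see [15] and the work of Gluskin and Giannopoulos discussed there. Deleting a constraint to gain independence is the cavity method. Lemma 14 is a geometric reading of an intersection formula in [11].

**Related predictions and heuristics.** Aldous and Percus [16] predicted a cubic relation between excess cost and distance from the optimum for matching and traveling-salesperson problems. Franz and Parisi [17] predicted nonsingular force and gap distributions for a random LP, in line with Lemma 10. Fixing variables with large reduced costs is classical, as in the knapsack core method [18].

## B Deferred Proofs

All results also hold with $m-1$ rows, after a slight decrease of $\alpha_0$. We may decrease $\kappa_0$ finitely many times. We choose $\sigma_0$ last, so that all scales used are admissible.

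### B.1 Standard tools

We use the following facts [12, 13, 14]. Here $\Gamma$ is a standard Gaussian matrix.

- **Concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $tL$ with probability at most $e^{-t^2/2}$. The function $\sup_Tg^\top z$ is $\operatorname{rad}T$-Lipschitz.
- **Widths.** Linear contractions do not increase width. Projection onto a hyperplane decreases it by at most the radius. A union of $n$ sets, each of width at most $W$ and radius at most $L$, has width at most $W+CL\sqrt{\log n}$.
- **Gordon.** If $U,V$ are sets of unit vectors, then $\inf_U\sup_Vv^\top\Gamma u\ge w(V)-w(U)-t$ with probability at least $1-e^{-t^2/2}$. In particular, if $\Gamma$ has $p$ rows, then $\inf_U|\Gamma u|\ge\sqrt{p-1}-w(U)-t$ with this probability.
- **Chevet.** For bounded $U,V$, we have $\mathbb E\sup_{U,V}v^\top\Gamma u\le w(U)\operatorname{rad}V+w(V)\operatorname{rad}U$.
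- **Sudakov.** A set containing $n$ points at mutual distances at least $\varepsilon$ has width at least $\kappa\varepsilon\sqrt{\log n}$.
- **Šidák.** The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Kashin.** On a uniformly random subspace of $\mathbb R^m$ of codimension at least $\varepsilon m$, the inequality $\|z\|_1\ge\kappa_\varepsilon\sqrt m|z|$ holds everywhere with probability at least $1-e^{-\kappa_\varepsilon m}$.
- **Random projections** [12, Theorem 7.7.1]. Let $0\in T\subset\mathbb R^n$, and let $E$ be uniformly random of dimension at most $q$. With probability at least $1-2e^{-q}$,
$$\operatorname{rad}(P_ET)\le C\big(w(T)+\sqrt q\operatorname{rad}T\big)/\sqrt n.$$

### B.2 Proofs for Subsection 3.1

**Proof of Proposition 1.** Along a segment of costs, the optimal face changes finitely often, and consecutive faces are nested. Hence the vertices in $\mathcal X^\star(\mathcal C)$ induce a connected graph. List them so that each vertex after the first is adjacent to an earlier one.

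Suppose the vertices listed so far have the same affine hull as a face $\mathcal F$. If the next vertex lies outside $\mathcal F$, an edge joins it to $\mathcal F$. By simplicity, this edge and $\mathcal F$ lie in a face of dimension $\dim\mathcal F+1$, which spans the new affine hull. By induction, $\operatorname{aff}\mathcal X^\star(\mathcal C)$ is the affine hull of a face. The constraints tight on that face are exactly $B\setminus R(\mathcal C)$. ∎

Three lemmas prepare the proof of Proposition 2. Put $\ell=-c_0^\top x_0=\sum_iy_i$ and $\Pi=P_{x_0^\perp}$.

**Lemma 8 (Global scales).** *The following hold $d$-surely: $\mathcal X$ is bounded, $\kappa\le\ell\le|x_0|\le C$, and $|y|\asymp d^{-1/2}$.*

*Proof.* The nonpositive unit vectors in $\mathbb R^m$ have width at least $\sqrt{m/2}-C$. Since $\alpha_0>2$, Gordon's inequality gives $|(Au)_-|\ge\kappa\sqrt m$ for all unit $u$. Thus $\min_ia_i^\top u\le-\kappa$, and $\operatorname{rad}\mathcal X\le C$.

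Extend $y$ by zeros. It lies in $\ker(P_{c_0^\perp}A^\top)$, a uniformly random subspace of codimension $d-1$. Kashin's theorem gives $\ell\ge\kappa\sqrt m|y|$. Also $1=y^\top Ac_0\le2\sqrt m|y|$. Together with $\ell\le|x_0|\le C$, these inequalities prove the lemma. ∎

**Lemma 9 (Law at the optimum).** *Condition on $B$ and $x_0$, with $\kappa\le\ell\le|x_0|\le C$.*

*(i) The rows $a_j$, $j\in N$, are independent of each other and of $A_B$. Each $s_j$ has law $N(1,|x_0|^2)$ conditioned to be positive, and $\Pi a_j$ is an independent standard Gaussian vector in $x_0^\perp$.*

*(ii) On the simplex $\{y>0:\sum_iy_i=\ell\}$, the prices have a density $f(|y|^2)$ with $|(\log f)'|\le Cd^2$.*

*(iii) Condition also on $y$, and let $G=P_{y^\perp}A_B\Pi$. An event that has probability $p$ when $G:x_0^\perp\to y^\perp$ is standard Gaussian has actual probability at most $d\sqrt p$. The event may involve further independent variables.*

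*Proof.* For a fixed $B$, set $x=-A_B^{-1}\mathbf 1$ and $y=A_B^{-\top}c_0$. Up to a null set, $B$ is optimal exactly when $y>0$ and $s_j(x)>0$ for all $j\notin B$. This proves (i). It remains to find the law of $(x,y,G)$ for an unconditioned Gaussian $A_B$.

The map $A_B\mapsto(x,y)$ takes values in the hyperplane $c_0^\top x+\mathbf 1^\top y=0$. Up to sign, its differential is $H\mapsto(Hx,H^\top y)$ followed by $J=\operatorname{diag}(A_B^{-1},A_B^{-\top})$.

The first map has range $(y,-x)^\perp$ and Jacobian $(|x||y|)^{d-1}|(y,-x)|$. On that range, $J$ has Jacobian
$$|\det J|\,\frac{|J^{-\top}(y,-x)|}{|(y,-x)|}=\frac{|(c_0,\mathbf 1)|}{\det(A_B)^2\,|(y,-x)|}.$$
The fibers are affine spaces parametrized isometrically by $G$. By the coarea formula, $(x,y,G)$ has density proportional to
$$(|x||y|)^{1-d}\det(A_B)^2e^{-\|A_B\|_F^2/2}.\tag{1}$$

Write $Q=|y|^2$ and $b=|P_{x^\perp}c_0|\le1$. In orthonormal bases beginning with $y/|y|$ and $x/|x|$,
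$$A_B=\begin{pmatrix}\eta&\beta^\top\\ \gamma&G\end{pmatrix},\qquad \eta^2=\frac{\ell^2}{|x|^2Q},\quad|\beta|^2=\frac{b^2}Q,\quad|\gamma|^2=\frac{d-\ell^2/Q}{|x|^2}.$$
We have $\det A_B=\eta\det(G-\gamma\beta^\top/\eta)$. Suppose $G$ is standard Gaussian, and rotate so that only one row of $G-\gamma\beta^\top/\eta$ has nonzero mean. The other rows have a uniform unit normal $\nu\in\mathbb R^{d-1}$, independent of their volume. Hence
$$|\det A_B|\ \overset{\rm law}=\ \big|\eta\zeta+|\beta||\gamma|\nu_1\big|\prod_{j=2}^{d-1}\chi_j,$$
where $\zeta\sim N(0,1)$, $\nu$, and the chi variables are independent.

The ratio of the fourth moment to the squared second moment is at most $3$ for the first factor. It equals $(j+2)/j$ for $\chi_j$. Thus $\mathbb E\det(A_B)^4\le d^2(\mathbb E\det(A_B)^2)^2$. Cauchy–Schwarz and (1) give (iii).

Integrating (1) over $G$, with $x$ fixed, gives
$$f(Q)\propto Q^{-(d+1)/2}e^{-b^2/(2Q)}\left(\ell^2+b^2\,\frac{d-\ell^2/Q}{d-1}\right).$$
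Since $Q\ge\ell^2/d$, we obtain $|(\log f)'|\le(d+1)/(2Q)+Q^{-2}\le Cd^2$. ∎

Let $y_{(j)}$ and $s_{(j)}$ denote the $j$th smallest price and the $j$th smallest slack in $N$.

**Lemma 10 (Small prices and slacks).** *For each scale $k$, $k$-surely,*
$$y_{(k)}\le Ck/d^2,\qquad s_{(k)}\le Ck/d,$$
*and $y_{(j)}\ge\kappa j/d^2$ and $s_{(j)}\ge\kappa j/d$ for all $j\ge k$. In particular, for each $t\ge\log^2d$, we have $|I_t|\asymp\min\{t,d\}$ with high probability.*

*Proof.* Condition as in Lemma 9. The slacks are independent. Their density is at most $C$, and is at least $\kappa$ on $[0,1]$. Chernoff's bound gives the claims about them.

Put $Y=dy$, so that $\sum_iY_i=\ell d$. By Lemma 8, the event $\mathcal G=\{|Y|^2\le Cd\}$ holds $d$-surely. For suitable constants $0<p<p'$, on $\mathcal G$ the coordinates outside $[p,p']$ sum to at most $\ell d/2$. So at least $\kappa d$ coordinates lie in $[p,p']$. Call these *moderate*.

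Condition on a sum $Y_i+Y_{i'}\in[p,2p']$ and on all other coordinates. Changing the split changes $|y|^2$ by $O(d^{-2})$. By Lemma 9(ii),
$$\text{the conditional density of }Y_i\text{ lies in }[\kappa,C]\text{ on }[0,Y_i+Y_{i'}].\tag{2}$$

Fix $t<p$ and a set $I$ of $j$ indices, where $j/d$ is at most a small constant. Assign distinct partners outside $I$ uniformly at random. On $\mathcal G\cap\{\max_IY_i\le t\}$, all partners are moderate with probability at least $\kappa^j$. For fixed partners, condition on the pair sums and apply (2) successively. This gives
$$\kappa^j\,\mathbb P\big(\mathcal G,\ \max_IY_i\le t\big)\le(Ct)^j.$$
A union bound over $I$ yields $\mathbb P(\mathcal G,\ Y_{(j)}\le t)\le(Cdt/j)^j$. Take $t=\kappa j/d$ with $\kappa$ small, and sum over $j\ge k$ in this range. Larger $j$ follow by monotonicity, after decreasing $\kappa$.

For the upper bound, pair the indices uniformly at random, leaving one out if $d$ is odd. On $\mathcal G$, $d$-surely at least $\kappa d$ pairs consist of moderate coordinates, and so have sums in $[p,2p']$. Given such pair sums, (2) shows that the number of coordinates below $t\le p$ stochastically dominates $\operatorname{Bin}(\kappa d,\kappa t)$. Take $t=Ck/d$. ∎

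**Proof of Proposition 2.** Condition on $B,x_0,y,s$ satisfying Lemmas 8 and 10 at the constant multiples of $k$ used below. Set
$$\tau_k=k^{3/2}/d^2.$$
Let $I$ index the $k$ smallest prices. Let $\mathcal V=\{v\in\mathbb R^B:v_I=0,\ v\perp y\}$, which has dimension $d-k-1$.

*(a) Width of $T_k$.* For $v\in\mathcal V$ we have $\Pi A_B^\top v=G^\top v$. Suppose $G$ is Gaussian, and choose an orthonormal basis of $\mathcal V$ beginning in the direction $P_{\mathcal V}e_i$. The distance from the first column of $G^\top|_{\mathcal V}$ to the span of the others has law $\chi_{k+1}$. Moreover, $|G^\top v|$ is at least $|v_i|$ times this distance. A union bound and Lemma 9(iii) show that, $k$-surely,
$$|v_i|\le2|A_B^\top v|/\sqrt k\qquad\text{for all }i\text{ and all }v\in\mathcal V.$$

Consider
$$Z=\{A_B^\top v:v\in\mathcal V,\ |v_i|\le y_i/\tau_k\text{ for all }i\}.$$
Within the subspace $A_B^\top\mathcal V$, this is an intersection of symmetric slabs. For $j>k$, the slab belonging to $y_{(j)}$ has half-width at least $y_{(j)}\sqrt k/(2\tau_k)\ge\kappa j/k$. By Šidák's inequality, the Gaussian measure of $Z$ in this subspace is at least
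$$\prod_{j>k}\mathbb P(|\zeta|\le\kappa j/k)\ge e^{-Ck},\qquad\zeta\sim N(0,1).$$
Concentration then bounds the expected distance to $Z$ within the subspace by $C\sqrt k$. The subspace has codimension $k+1$, so $\mathbb E\operatorname{dist}(g,Z)\le C\sqrt k$.

Finally, $p^\top z\le\|z\|_y/\tau_k\le\sqrt k$ for $p\in Z$ and $z\in T_k$. This proves (a).

*(b) Radius of $L_k$.* Condition on $A_B$ satisfying (a). A unit vector $z\in T_k$ has $|c_0^\top z|\le(k/d)^2$, whereas $|c_0^\top x_0|/|x_0|\ge\kappa$. Hence $|\Pi z|\ge\kappa$.

Let $J$ index the $n=C_1k$ smallest slacks. For $j\in J$, we have $s_j\le Cn/d\le1$ and $|a_j-\Pi a_j|=|s_j-1|/|x_0|\le C_2$. Define the 1-Lipschitz function $\phi(t)=(-t-C_2-1)_+$. For each unit $z\in T_k$, the average
$$\frac1n\sum_{j\in J}\phi\big((\Pi a_j)^\top z\big)$$
has mean at least a positive constant independent of $C_1$. By symmetrization and the contraction principle, its largest downward deviation over $z$ has expectation at most $2w(T_k)/\sqrt n$. This deviation is $n^{-1/2}$-Lipschitz in the Gaussian rows.

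For large $C_1$, all these averages are therefore positive $k$-surely. So each unit $z\in T_k$ has some $j\in J$ with $a_j^\top z<-1$. Feasibility of $x_0+tz$ then forces $t\le s_j\le Ck/d$.

If $u\in L_k$ and $|u|\ge k/d$, then $u/|u|\in T_k$. This proves (b). It also gives $L_k\subseteq(Ck/d)T_k$, and hence the upper bound in (c).

*(c) Lower bound on the width of $L_k$.* Define
$$F(\delta)=\max_{u\in\mathcal X-x_0}(\delta-c_0)^\top u.$$
The maximizers are the optimizers for $c_0-\delta$, translated by $-x_0$. We claim that, for a large constant $M$, $k$-surely
$$F(M\tau_kg)>(k/d)^3.\tag{3}$$

Let $y'\in\mathbb R_+^m$ be the optimal prices for $c'=c_0-M\tau_kg$. Then $A^\top y'=c'$, and duality gives $F(M\tau_kg)=\sum_{j\in N}s_jy'_j$. For small $\kappa_0$, we have $|c'|\le2$ $d$-surely. Lemma 8, applied to $c'$ before conditioning, gives $|y'|\le C/\sqrt d$. We also have $|y_I|\le C\tau_k\le|y|/10$.

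With $I^c=B\setminus I$, decompose
$$y'_B=\mu y+p+v,\qquad\mu=\frac{y_{I^c}^\top y'_{I^c}}{|y_{I^c}|^2},\qquad p=y'_I-\mu y_I,\qquad v\in\mathcal V.$$
Here $0\le\mu\le C$, so $|p_-|\le C\tau_k$, with $C$ independent of $M$.

Let $H$ be the orthogonal complement of $\operatorname{span}(x_0,c_0,G^\top\mathcal V)$. Its dimension is at least $k-1$. Projecting $A^\top y'=c'$ onto $H$ gives
$$P_H\Big(M\tau_kg+G^\top P_{y^\perp}p+\sum_{j\in N}y'_j\Pi a_j\Big)=0.\tag{4}$$
The vector $(M\tau_k,p,y'_N)$ has norm at least $M\tau_k$. If (3) fails, its normalization lies in the set $\Omega$ of unit vectors $(t,q,\nu)\in\mathbb R\times\mathbb R^I\times\mathbb R_+^N$ satisfying
$$|q_-|\le C/M,\qquad\sum_js_j\nu_j\le k^{3/2}/(Md).$$

For a standard Gaussian $h=(h_0,h_I,h_N)$, any $\lambda>0$, and $z\in\Omega\cup\{0\}$,
$$h^\top z\le\big|\big(h_0,(h_I)_+,(h_N-\lambda s)_+\big)\big|+\frac{C|h_I|}M+\frac{\lambda k^{3/2}}{Md}.$$
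Take $\lambda=C_3d/k$. In $\sum_j\mathbb E(h_j-\lambda s_j)_+^2$, the $k/10$ smallest slacks contribute at most $k/20$. By Lemma 10, the others contribute at most $Ck/C_3$. Choosing first $C_3$ and then $M$ large gives
$$w(\Omega\cup\{0\})\le\sqrt{1+0.6k}+C\sqrt k/M\le0.8\sqrt k.$$
Here we may assume $k$ is large, since a $k$-sure assertion is otherwise vacuous.

The contraction $(t,q,\nu)\mapsto(t,P_{y^\perp}q,\nu)$ retains at least a fraction $0.99$ of each length, because $|y_I|\le|y|/10$. So the normalized image $\Omega'$ of $\Omega$ has width at most $0.81\sqrt k$.

The space $P_{y^\perp}\mathbb R^I$ is orthogonal to $\mathcal V$. If $G$ is Gaussian, then, given $G^\top|_{\mathcal V}$, the map in (4) is a standard Gaussian map from $\mathbb R\times P_{y^\perp}\mathbb R^I\times\mathbb R^N$ to $H$. By Gordon's inequality, its kernel avoids $\Omega'$ $k$-surely. Lemma 9(iii) transfers this conclusion to the actual law and proves (3).

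Take a maximizer in (3). If it lies outside $L_k$, shrink it until $c_0^\top u=(k/d)^3$. In either case we obtain $u\in L_k$ with $M\tau_kg^\top u\ge(k/d)^3$. By Markov's inequality, $k$-surely in $A$, such a point exists with $g$-probability at least $1/2$. Since $0\in L_k$, it follows that $w(L_k)\ge k^{3/2}/(2Md)$.

*(d) Tight constraints.* Discard the $C_4k$ smallest slacks, with $C_4$ large. For each remaining $j$ and every $u\in L_k$,
$$|(a_j-\Pi a_j)^\top u|\le C(1+s_j)k/d\le s_j/2.$$
Tightness at $x_0+u$ therefore requires $|(\Pi a_j)^\top u|\ge s_j/2$.

Let $\Gamma$ have rows $\Pi a_j$ for the remaining $j$, and let $\Sigma=\operatorname{diag}(1/s_j)$. At most $4|\Sigma\Gamma u|^2$ of these constraints are tight. Lemma 10 gives $\|\Sigma\|\le Cd/k$ and $\|\Sigma\|_F\le Cd/\sqrt k$. The set $(Ck/d)T_k$ contains $L_k$ and is independent of $\Gamma$. By Chevet's inequality and concentration, $|\Sigma\Gamma u|\le C\sqrt k$ throughout this set, $k$-surely. ∎

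### B.3 Proofs for Subsection 3.2

Every maximizer $u$ of $F(\delta)$ satisfies $\delta^\top u\ge c_0^\top u$, and so does every positive multiple of $u$. Shrinking a maximizer into $L_q$ shows that
$$\sup_{u\in L_q}\delta^\top u<(q/d)^3\quad\Longrightarrow\quad\text{all maximizers of }F(\delta)\text{ lie in }L_q.\tag{5}$$

**Lemma 11 (One perturbation).** *Let $\delta=\tau_kg$, or let $\delta$ be independent of $A$ and uniform on the sphere of radius $(k/d)^{3/2}$ in $c_0^\perp$. Then, $k$-surely, $F(\delta)\asymp(k/d)^3$, and every maximizer satisfies $u\in L_{Ck}$ and $|u|\asymp k/d$.*

*Consequently, the optimizers of two fixed costs at a small angle $\vartheta$ are at distance $\asymp\vartheta^{2/3}$, $(d\vartheta^{2/3})$-surely.*

*Proof.* In the spherical case, represent $\delta$ as a multiple of $\tau_kP_{c_0^\perp}g$. The multiplier lies in $[1/2,2]$ $d$-surely. In both cases, Proposition 2 and concentration give, $q$-surely,
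$$\sup_{L_q}\delta^\top u\asymp\frac{(kq)^{3/2}}{d^3},\qquad\sup_{T_q}\delta^\top z\le C\tau_k\sqrt q.$$
Taking $q$ to be a large multiple of $k$ and using (5) gives $u\in L_{Ck}$. Hence $|u|\le Ck/d$ and $F(\delta)\le C(k/d)^3$. Taking $q$ to be a small multiple of $k$ makes the first supremum at least $2(q/d)^3$. Hence $F(\delta)\ge\kappa(k/d)^3$.

Suppose $|u|\le\varepsilon k/d$. Since $\|u\|_y\le C(k/d)^3$, we have $u\in(\varepsilon k/d)T_q$ for $q=Ck/\sqrt\varepsilon$. Then
$$F(\delta)\le\delta^\top u\le C\varepsilon^{3/4}(k/d)^3,$$
which is impossible for a small constant $\varepsilon$.

The last assertion follows by rescaling the costs and using rotation invariance of $A$. ∎

Write $K=d\sigma^{2/3}$ and $k=\max\{K,K^{3/4}r^{1/4}\}$. The quantity in Theorem 3 is
$$D=k\sqrt{\min\{k,r\}}.$$
The hypotheses of that theorem imply $\min\{k,r\}\ge\log^2d$.

**Lemma 12 (The reachable set).** *Let $S=\mathcal X^\star(\mathcal C_{E,\sigma})-x_0$. Then, $\min\{k,r\}$-surely,*
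$$\operatorname{rad}S\le Ck/d,\qquad w(S)\asymp D/d.$$

*Proof.* By rotation invariance, we may treat $E$ as uniformly random in $c_0^\perp$ and independent of $A$.

*(i) Localization.* Proposition 2 and the random projection bound give, $q$-surely,
$$\sigma\operatorname{rad}(P_EL_q)\le CK^{3/2}q\sqrt{q+r}/d^3.$$
For $q\ge Ck$, this is less than $(q/d)^3$. By (5),
$$S\subseteq L_q\quad q\text{-surely, for each scale }q\ge Ck.\tag{6}$$
This proves the radius bound. It also proves the upper bound on the width when $r\ge K$.

*(ii) Upper bound for $r\le K$.* Choose $2^{-j}\sigma$-nets $\mathcal N_j$ of the prior, with $\mathcal N_0=\{c_0\}$ and $|\mathcal N_j|\le e^{2jr}$. Let $J$ be the largest integer $j\ge0$ with $(j+1)r\le K2^{-j/2}$. Put $q_j=C_5K2^{-j/2}$, with $C_5$ large. Then $r\le q_J\le C(J+1)r$.

Fix $c\in\mathcal N_j$. Costs in the prior within distance $2^{1-j}\sigma$ of $c$ are positive multiples of points in an $r$-dimensional disc. This disc is centered at $c/|c|$, is orthogonal to $c$, and has radius $C2^{-j}\sigma$. Its parameter $k$ is at most $CK2^{-j/2}$.

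Apply (6) with nominal cost $c/|c|$. The optimizers of these costs, translated by the optimizer of $c$, form a set of radius at most $Cq_j/d$ and width at most $Cq_j^{3/2}/d$. This holds $q_j$-surely. For large $C_5$, it holds $r$-surely for all $j\le J$ and all $c\in\mathcal N_j$ together.

Join each cost to its nearest points in the successive nets, and telescope the corresponding optimizers. There are at most $e^{4(j+1)r}$ increments from level $j$ to level $j+1$. The final remainder lies in one of the $|\mathcal N_J|$ sets just described. Therefore
$$w(S)\le\frac Cd\Big(\sum_{j=0}^Jq_j\sqrt{(j+1)r}+q_J^{3/2}\Big)\le\frac{CK\sqrt r}d.$$

*(iii) Lower bound for $r\le K$.* Choose $\lceil e^{\varepsilon r}\rceil$ costs in the prior at mutual distances at least $\sigma/2$, where $\varepsilon$ is a small constant. By Lemma 11 and a union bound, their optimizers are $\kappa K/d$-separated, $K$-surely. Sudakov's inequality gives $w(S)\ge\kappa K\sqrt r/d$.

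*(iv) Lower bound for $r\ge K$.* Here $k\le r$ and $\sigma\sqrt{r/d}=(k/d)^2$. Put $q=\varepsilon k$. Proposition 2(a), concentration and homogeneity give
$$\tau_qg^\top z\le C\max\{\|z\|_y,\ (q/d)^2|z|\}\qquad\text{for all }z.\tag{7}$$

Represent $E$ as the row space of a Gaussian map $\Gamma:c_0^\perp\to\mathbb R^r$. Unit vectors in $T_q$ have projections onto $c_0^\perp$ of length at least $1/2$. The normalized projections have width at most $C\sqrt{\varepsilon r}$. For small $\varepsilon$, Gordon's inequality and $\|\Gamma\|\le3\sqrt d$ give
$$\sigma|P_Ez|\ge\kappa\sigma\sqrt{r/d}\ge(q/d)^2\qquad\text{for all unit }z\in T_q.$$
If the second term in (7) is the larger one, then $z/|z|\in T_q$. Thus, with $\tau=\tau_q/C$, $k$-surely
$$\tau g^\top z\le\|z\|_y+\sigma|P_Ez|\qquad\text{for all }z.$$

The right side is a sum of support functions. By separation, $\tau g=p+e$, where $e\in E$, $|e|\le\sigma$, and $|p^\top z|\le\|z\|_y$ for all $z$. Let $u$ be a maximizer of $F(e)$, so that $u\in S$. Since $\|v\|_y=c_0^\top v$ on $\mathcal X-x_0$,
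$$\tau g^\top u\ \ge\ (e-c_0)^\top u\ =\ F(e)\ \ge\ \max_{v\in\mathcal X-x_0}(\tau g-2c_0)^\top v\ =\ 2F(\tau g/2).$$
By Lemma 11, the last quantity is at least $\kappa(k/d)^3$. So $\sup_Sg^\top u\ge\kappa k^{3/2}/d$ holds $k$-surely. Markov's inequality and $0\in S$ give the same lower bound on $w(S)$. ∎

A superscript $(i)$ will refer to the LP with constraint $i$ deleted. Let $x^{(i)}$ be its optimizer at $c_0$, and define
$$S^{(i)}(\mathcal C)=(\mathcal X^{(i)})^\star(\mathcal C)-x^{(i)},\qquad\xi_i=-s_i(x^{(i)}).$$
With high probability, Lemma 8 holds for all $m$ deleted LPs.

**Lemma 13 (Deleting a constraint).** *On this event, almost surely, $i\in B$ if and only if $\xi_i>0$. For $i\in B$ and any cost set $\mathcal C$,*
$$i\in R(\mathcal C)\quad\Longleftrightarrow\quad\sup_{u\in S^{(i)}(\mathcal C)}a_i^\top u>\xi_i.\tag{8}$$
*For each $\log^2d\le t\le\kappa d^{3/2}$, with high probability,*
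$$\xi_i\le Ct/d\ \text{ for all }i\in I_t,\qquad\xi_i\ge\kappa t/d\ \text{ for all }i\in B\setminus I_t.\tag{9}$$

*Proof.* A point with $s_i(x)>0$ is optimal in $\mathcal X$ exactly when it is optimal in $\mathcal X^{(i)}$, because local optima are global. Since $\xi_i\ne0$ almost surely, this proves the first assertion and (8).

For (9), let $\varphi(\lambda)=F^{(i)}(\lambda a_i)$. This function is convex and nonnegative, and $\varphi(0)=0$. For $i\in B$, the identity $c_0-y_ia_i=\sum_{l\in B\setminus\{i\}}y_la_l$ shows that $x_0$ is optimal in $\mathcal X^{(i)}$ for this cost. Hence
$$\xi_i=a_i^\top(x_0-x^{(i)})\in\partial\varphi(y_i).$$

Put $\lambda=t/d^2=\tau_{t^{2/3}}$. The row $a_i$ is independent of $\mathcal X^{(i)}$. So Lemma 11 gives $\varphi(\lambda)\asymp\varphi(2\lambda)\asymp t^2/d^3$ for all $i\in[m]$, with high probability. If $y_i\le\lambda$, convexity gives $\xi_i\le\varphi(2\lambda)/\lambda$. If $y_i>\lambda$, it gives $\xi_i\ge\varphi(\lambda)/\lambda$. ∎

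**Proof of Theorem 3.** Apply Lemma 12 to each deleted LP. The ratio of width to radius of $S^{(i)}(\mathcal C_{E,\sigma})$ is at least $\kappa\log d$. Concentration in the independent row $a_i$ shows that, with high probability,
$$\sup_{u\in S^{(i)}(\mathcal C_{E,\sigma})}a_i^\top u\asymp D/d\qquad\text{for all }i.$$
Use (9) with a small and a large constant multiple of $D$. Then (8) gives $I_{\kappa D}\subseteq R(\mathcal C_{E,\sigma})\subseteq I_{CD}$. Proposition 1 and Lemma 10 give the dimensions.

Finally, $|x^{(i)}|\le C$ and independence imply $\max_i\xi_i\le C\sqrt{\log d}$ with high probability. If $D$ is at least a large multiple of $d\sqrt{\log d}$, then (8) releases every constraint of $B$. ∎

### B.4 Proofs for Subsection 3.3

Proposition 1 does not apply to the set of costs on which an arbitrary affine space succeeds. The next lemma takes its place.

**Lemma 14 (Covering vertices by faces).** *Almost surely, every nonempty set $\mathcal P$ of vertices is covered by faces $\mathcal F_1,\dots,\mathcal F_h$, each meeting $\mathcal P$, such that*
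$$\sum_{l=1}^h(\dim\mathcal F_l+1)=\dim\operatorname{aff}\mathcal P+1.$$

*Proof.* We use [11, Theorem 1.15]. Let $W$ be a generic matrix with $p$ rows, and let $W_J$ be the span of its columns indexed by $J$. For index sets $B_1,\dots,B_n$ of size at most $p$, that theorem states
$$\dim\bigcap_jW_{B_j}=\max_{P_1\sqcup\dots\sqcup P_h=[n]}\Big(\sum_l\Big|\bigcap_{j\in P_l}B_j\Big|-(h-1)p\Big).$$
Take $p=d+1$ and columns $(a_i,1)$. Rescaling the columns by independent continuous multipliers preserves their spans and gives the matrix a density. So the formula holds almost surely, for all choices of index sets.

Let $B_j$ be the tight constraints at the $j$th vertex $v_j\in\mathcal P$. Then $W_{B_j}=(v_j,1)^\perp$. Taking orthogonal complements gives
$$\dim\operatorname{aff}\mathcal P+1=\min_{P_1\sqcup\dots\sqcup P_h}\sum_l\Big(d+1-\Big|\bigcap_{j\in P_l}B_j\Big|\Big).$$
Each summand is one more than the dimension of the smallest face containing the vertices of that part. ∎

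**Proof of Theorem 6.** Write $c=c_0-\tau_Kg$, and let $x_0+u$ be its almost surely unique optimizer. By Lemma 11 and Markov's inequality, with high probability in $A$, all but $e^{-\kappa K}$ of the cost mass satisfies
$$u\in L_{CK},\qquad0<|u|\le CK/d,\qquad g^\top u\ge F(\tau_Kg)/\tau_K\ge\kappa K^{3/2}/d.\tag{10}$$

*Part (i).* Fix such an $A$. Let $V$ be any affine space, and put $W=\operatorname{span}(V-x_0)$. If (10) holds and $x_0+u\in V$, then
$$|P_Wg|\ge g^\top u/|u|\ge\kappa\sqrt K.$$
We have $\dim W\le\dim V+1$. If this is at most a sufficiently small multiple of $K$, concentration bounds the probability of the displayed event by $e^{-\kappa K}$.

*Part (ii), upper bound.* Let $u^{(i)}$ be the corresponding displacement in the deleted LP. It is independent of $a_i$, and $|u^{(i)}|\le CK/d$ holds $K$-surely. For large $C_6$ and small $\kappa_1$,
$$\mathbb P_{A,c}\big[a_i^\top u^{(i)}>C_6D_\rho/d\text{ for some }i\big]\le2m\rho^4=o(\rho).$$
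By Markov's inequality, with high probability in $A$, this event has $P_c$-probability at most $\rho$. By (9), every $i\in B\setminus I_{CD_\rho}$ has $\xi_i\ge C_6D_\rho/d$. Thus (8) shows that $V_{CD_\rho}$ has success probability at least $1-\rho$. Lemma 10 gives its dimension.

*Part (ii), reduction to one face.* Let $V$ have success probability at least $1-\rho$. Apply Lemma 14 to the vertices in $V\cap(x_0+L_{CK})$, and discard the faces of dimension at most $\kappa K$. By (10) and part (i), these two restrictions lose probability at most $(d+2)e^{-\kappa K}\le\rho$.

By Proposition 2(d), each remaining face $\mathcal F_l$ contains a vertex at which at most $CK$ constraints of $B$ are slack. By simplicity, at most $CK+\dim\mathcal F_l\le C\dim\mathcal F_l$ constraints of $B$ are slack anywhere on $\mathcal F_l$. Their union over the remaining faces is a set $I\subseteq B$ satisfying
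$$|I|\le C\dim V,\qquad P_c\big[R(\{c\})\subseteq I\big]\ge1-2\rho.\tag{11}$$

*Part (ii), lower bound.* Let $\mathcal C_n$ consist of $n=\lfloor1/(4\rho)\rfloor$ independent costs. Given $A$, any $I$ satisfying (11) contains $R(\mathcal C_n)$ with probability at least $1/2$. It therefore suffices to prove that, with high probability jointly in $A$ and the sample,
$$|R(\mathcal C_n)|\ge\kappa\min\{d,D_\rho\}.\tag{12}$$

Since $n\le e^{\kappa_1K}$, all pairwise angles in the sample have order $\sigma$ with high probability. For small $\kappa_1$, Lemma 11 applies simultaneously to all samples, all pairs and all deleted LPs. Sudakov's inequality then gives, for every $i$,
$$\operatorname{rad}S^{(i)}(\mathcal C_n)\le CK/d,\qquad w(S^{(i)}(\mathcal C_n))\ge\kappa_2D_\rho/d,\qquad|x^{(i)}|\asymp1.\tag{13}$$

Put $\theta=\min\{1,\kappa_2D_\rho/(4d)\}$. Fix $i$, and condition on the sample and the other rows, assuming (13) for this index. The variable $\xi_i$ depends only on the component of $a_i$ along $x^{(i)}$. The event $0<\xi_i\le\theta$ has probability at most $C\theta$. On this event that component is bounded, so it changes the supremum in (8) by $O(K/d)$.

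The orthogonal component is independent. Its supremum has mean at least $(\kappa_2D_\rho-CK)/d$ and Lipschitz constant at most $CK/d$. Since $D_\rho/K=\sqrt{\log(1/\rho)}\to\infty$, concentration and (8) bound the conditional probability by
$$\mathbb P\big[0<\xi_i\le\theta,\ i\notin R(\mathcal C_n)\big]\le C\theta\rho^\kappa.$$
By Markov's inequality, with high probability only $o(\theta d)$ indices have both properties. On the other hand, (9) and Lemma 10 give at least $\kappa\theta d$ indices with $0<\xi_i\le\theta$. This proves (12). ∎

**Proof of Corollary 7.** Condition on $\widehat{\mathcal C}$. It is convex and has Gaussian mass greater than $1/2$, so it contains the center $c_0$.

With probability at least $1-2\rho$, it contains both a random cost and that cost's reflection in $c_0+c_0^\perp$. It then contains their midpoint $c_0+(\sigma/\sqrt d)P_{c_0^\perp}g$. This midpoint is at distance at least $\sigma/2$ from $c_0$ with high probability. Hence
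$$c_0+[0,\sigma/2]\,\omega\subseteq\widehat{\mathcal C}$$
for a fraction at least $1-2\rho-o(1)$ of the unit vectors $\omega\in c_0^\perp$.

Let $O$ be an independent uniform orthogonal map fixing $c_0$. By rotation invariance, $d^\star(O\widehat{\mathcal C})$ and $d^\star(\widehat{\mathcal C})$ have the same law.

Given $A$, choose for each $i\in R(\mathcal C_{c_0^\perp,\sigma/2})$ a cost in that prior which releases $i$. Each chosen cost lies in $O\widehat{\mathcal C}$ with probability at least $1-2\rho-o(1)$. By Markov's inequality, at least half of them do so with probability at least $1-4\rho-o(1)$. Theorem 3 counts these constraints, and Proposition 1 converts the count into the claimed dimension. ∎
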